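# Which switching times can be optimal? Two technologies with bounded exogenous profits in infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm switches between two technologies at fixed costs, over an infinite discounted horizon. Its profit rates are arbitrary progressive processes which do not depend on its strategy and whose difference lies in a given band. We characterize the strategies that are optimal for some such profits, and the laws of their switching times. We then find the exact worst case for the discounted number of switches. It is a shifted generalized Dickman law for increasing convex criteria, and the solution of an explicit delay equation for tail probabilities. Finally, we compute exactly the largest loss caused by allowing only $n\ge1$ switches.

**Keywords:** optimal switching, infinite horizon, inverse problem, Dickman law, iterated optimal stopping.

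## 1. Introduction

In a switching problem, a firm chooses the dates at which it changes technology, and pays a fixed cost at each change. The theory starts from the profits and produces an optimal sequence of dates. We ask for the range of this map: which sequences are optimal for some bounded profits? The answer describes what can be said about an optimizing firm when its costs are known but the dynamics of its profits are not.

Hamadène and Jeanblanc [10] solved the problem with two modes in finite horizon by means of reflected backward equations. They bounded the loss from allowing only $n$ switches by a quantity of order $1/n$; see also Djehiche et al. [7, Remark 2].

Amami [2] considered the discounted infinite horizon with bounded profits, through an equation with two reflecting barriers. There, a strategy is admissible only if its discounted switching cost has finite mean. We work in this model, and this cost is the quantity whose law we want to control.

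Gassiat et al. [9] and Chassagneux and Richou [5] proved moment estimates for the number or the cost of optimal switches in finite horizon. Hanouzet and Joly [11] obtained geometric convergence of iterated optimal stopping, and Reisinger and Zhang [16, Theorem 3.4] did so for general discretized switching systems. These results are upper bounds and do not identify the worst case.

Kruse and Strack [13] studied an inverse problem for a single stopping time of a diffusion. Alvarez et al. [1] derived restrictions on the durations between switches when the net benefit is a Brownian motion with drift.

De Oliveira and Lamba [6] come closest to our question. For finitely many dates, actions and states, they show that a law of actions can be rationalized unless some adapted deviation rule dominates it. We use the same idea of testing by deviations. In our model one explicit family suffices: postponing a single switch.

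Our main contribution is a complete answer for two technologies with exogenous profits. It involves one parameter $\theta$, defined in Section 2 from the costs, the discount rate $\beta$ and the bound on the difference of profits.

* A law of switching times is that of an optimal strategy, in some filtration, if and only if every duration $T$ between consecutive switches satisfies, given the earlier switching times,
$$\mathbb E[e^{-\beta T}\mathbf 1_{\{T\le t\}}]\le\theta\,\mathbb E[1-e^{-\beta(T\wedge t)}]\qquad\text{for all }t\ge0.$$
* For $S=\sum_n e^{-\beta\tau_n}$, we compute the largest possible value of $\mathbb E\varphi(S)$ for every nondecreasing convex $\varphi$, and of $\mathbb P(S\ge x)$ for every $x$. The suprema are unchanged if the filtration is Brownian and the optimal strategy is required to be unique.
* The largest loss from allowing only $n\ge1$ switches is exactly
$$(c_{0,1}+c_{1,0})\max_{m\ge1}\frac{m}{(1+1/\theta)^{n+2m-1}-1}.$$

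Section 2 presents the model. Section 3 characterizes the optimal strategies and their laws. Section 4 treats the discounted number of switches, and Section 5 the limitation to $n$ switches. A lemma on a delay equation is proved in the appendix. No existence theorem for optimal strategies is used.

## 2. Presentation of the model

A *basis* is a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. We call it *Brownian* if it carries an $(\mathcal F_t)$-Brownian motion $W$.

The firm starts with technology $0$. A change from $0$ to $1$ costs $c_{0,1}>0$, the reverse change costs $c_{1,0}>0$, and $c=c_{0,1}+c_{1,0}$. A *strategy* is a nondecreasing sequence $\alpha=(\tau_n)_{n\ge0}$ of stopping times in $[0,\infty]$, with $\tau_n<\tau_{n+1}$ on $\{\tau_n<\infty\}$. Two simultaneous switches would only waste $c$. With $e^{-\infty}=0$, put
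$$\xi_t=\sum_{n\ge0}\mathbf 1_{[\tau_{2n},\tau_{2n+1})}(t),\qquad \xi_{0-}=0,\qquad S(\alpha)=\sum_{n\ge0}e^{-\beta\tau_n}.$$
The strategy is *admissible* if $\mathbb E S(\alpha)<\infty$. We then identify it with the adapted càdlàg process $\xi$.

The profit rates $f_0,f_1$ are progressive processes independent of the choice of $\alpha$, with $\mathbb E\int_0^\infty e^{-\beta t}|f_i(t)|dt<\infty$. In the reflected equations of [2], $f_i(t)=f(i,X^i_t)$ for two uncontrolled diffusions $X^0,X^1$. An *optimal* strategy is an admissible strategy which maximizes, among admissible strategies,
$$K(\alpha)=\mathbb E\Big[\int_0^\infty e^{-\beta t}f_{\xi_t}(t)\,dt-\sum_{n\ge0}\big(c_{0,1}e^{-\beta\tau_{2n}}+c_{1,0}e^{-\beta\tau_{2n+1}}\big)\Big].$$

We fix $\theta>0$, put $q=1+1/\theta$, and assume
$$(\mathcal H_\theta)\qquad -\beta(c_{1,0}+\theta c)\le f_1(t)-f_0(t)\le\beta(c_{0,1}+\theta c).$$
Thus the advantage of a technology exceeds the interest on its adoption cost by at most $\theta\beta c$. Every bounded difference $f_1-f_0$ satisfies $(\mathcal H_\theta)$ for some $\theta$.

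**Definition 2.1.** A strategy on a given basis is *$\theta$-rational* if it is optimal for some profits satisfying $(\mathcal H_\theta)$. It is *strictly $\theta$-rational* if it is the only optimal strategy for some such profits.

From now on time is measured in units of $1/\beta$, so that $\beta=1$. The total discounted cost is
$$\frac c2\,S(\alpha)+\frac{c_{0,1}-c_{1,0}}2\int_0^\infty e^{-t}\xi_t\,dt .$$
It equals $cS/2$ when the two costs are equal, and in general differs from it by at most $|c_{0,1}-c_{1,0}|/2$. Consequently $K=cJ_\gamma+\text{constant}$, where
$$J_\gamma(\alpha)=\mathbb E\Big[\int_0^\infty e^{-t}\gamma_t\xi_t\,dt-\frac12S(\alpha)\Big],\qquad \gamma=\frac{f_1-f_0}{c}-\frac{c_{0,1}-c_{1,0}}{2c}.$$
Hypothesis $(\mathcal H_\theta)$ now reads $|\gamma|\le\theta+\frac12$.

**Remark 2.2.** It matters that the profits are exogenous. Take instead the controlled state $dX_t=\varepsilon^{-1}\xi_t\,dt$, $X_0=0$, and the profit $M\mathbf 1_{[1,2]}(X_t)$ with $M>c$. A path with $\tau_1>\tau_0+2\varepsilon$ earns at most $M\varepsilon$. Any other earns at most $e^{-\tau_0}(Me^{-\varepsilon}-c_{0,1}-c_{1,0}e^{-2\varepsilon})$. So, for small $\varepsilon$, it is optimal to switch at $0$ and $2\varepsilon$. Theorem 3.4 excludes such short deterministic durations in the exogenous model.

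## 3. Rational strategies

### 3.1. Postponing a switch

For a strategy $\alpha$, an integer $n\ge0$ and a stopping time $\sigma\ge\tau_n$, put
$$G_n(\sigma)=\theta\int_{\tau_n}^{\sigma\wedge\tau_{n+1}}e^{-t}dt-e^{-\tau_{n+1}}\mathbf 1_{\{\tau_{n+1}\le\sigma\}}.$$

**Theorem 3.1.** *On any basis, the following are equivalent.*

*i/ $\alpha$ is $\theta$-rational.*

*ii/ $\mathbb E\,G_n(\sigma)\ge0$ for every $n\ge0$ and every stopping time $\sigma\ge\tau_n$.*

*iii/ $\alpha$ is optimal for $\gamma^\alpha=(\theta+\frac12)(2\xi-1)$.*

*If ii/ holds with some $\theta'\in(0,\theta)$ in place of $\theta$, then $\alpha$ is strictly $\theta$-rational.*

We first prove a comparison identity, which will serve again in Section 5.

**Lemma 3.2.** *Let $\alpha,\alpha'$ be admissible, with processes $\xi,\xi'$, and let $\delta=\mathbf 1_{\{\xi\ne\xi'\}}$. Let $A$ be the set of times at which only $\xi$ jumps and $\delta$ passes from $1$ to $0$. Let $B$ be the set of times at which only $\xi'$ jumps and $\delta$ passes from $0$ to $1$. For bounded $\gamma$,*
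$$J_\gamma(\alpha)-J_\gamma(\alpha')=\mathbb E\Big[\int_0^\infty e^{-t}\big(\gamma_t(2\xi_t-1)-\tfrac12\big)\delta_t\,dt-\sum_{t\in A}e^{-t}+\sum_{t\in B}e^{-t}\Big].\tag{1}$$

**Proof.** For every $t\ge0$,
$$|\Delta\xi_t|-|\Delta\xi'_t|=\Delta\delta_t+2\cdot\mathbf 1_A(t)-2\cdot\mathbf 1_B(t).$$
Indeed, both sides equal $1$ if only $\xi$ jumps, $-1$ if only $\xi'$ jumps, and $0$ otherwise. Multiply by $e^{-t}$ and sum. Since $\delta_{0-}=0$, we have $\sum_te^{-t}\Delta\delta_t=\int_0^\infty e^{-t}\delta_tdt$, and so
$$S(\alpha)-S(\alpha')=\int_0^\infty e^{-t}\delta_t\,dt+2\sum_Ae^{-t}-2\sum_Be^{-t}.$$
All sums are integrable by admissibility. It remains to use $\xi-\xi'=(2\xi-1)\delta$. ∎

**Proof of Theorem 3.1.** Clearly iii/ implies i/.

Assume i/, with $\alpha$ optimal for $\gamma$. Let $\xi'=1-\xi$ on $[\tau_n,\sigma\wedge\tau_{n+1})$ and $\xi'=\xi$ elsewhere. This strategy is admissible. The set $B$ is empty. The set $A$ is $\{\tau_{n+1}\}$ if $\tau_{n+1}$ is finite and at most $\sigma$, and is empty otherwise. Since $\gamma(2\xi-1)-\frac12\le\theta$, identity (1) gives $0\le\mathbb E\,G_n(\sigma)$.

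Assume ii/. Taking $\sigma=\infty$ gives $\mathbb Ee^{-\tau_{n+1}}\le q^{-1}\mathbb Ee^{-\tau_n}$, so $\alpha$ is admissible. Let $\alpha'$ be admissible, and define the stopping times
$$\sigma_n=\inf\{t\ge\tau_n:\ \xi'_t=\xi_{\tau_n}\},$$
with $\sigma_n=\infty$ if $\tau_n=\infty$. Then $\delta=1$ on $[\tau_n,\sigma_n\wedge\tau_{n+1})$.

Suppose that $\tau_{n+1}\in A$ and $\sigma_n<\tau_{n+1}$. Then $\delta_{\sigma_n}=0$ and $\delta_{\tau_{n+1}-}=1$, while $\xi$ is constant in between. Hence $B$ meets $(\tau_n,\tau_{n+1})$. Likewise, if $\tau_0\in A$, then $B$ meets $[0,\tau_0)$. Since $e^{-t}$ decreases,
$$\sum_Ae^{-t}-\sum_Be^{-t}\le\sum_{n\ge0}e^{-\tau_{n+1}}\mathbf 1_{\{\tau_{n+1}\le\sigma_n\}}.$$
For $\gamma=\gamma^\alpha$ the integrand in (1) is $\theta e^{-t}\delta_t$. Therefore
$$J_{\gamma^\alpha}(\alpha)-J_{\gamma^\alpha}(\alpha')\ge\sum_{n\ge0}\mathbb E\,G_n(\sigma_n)\ge0,\tag{2}$$
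which is iii/.

If ii/ holds with $\theta'<\theta$, the same argument bounds the left side of (2) below by $(\theta-\theta')\mathbb E\int_0^\infty e^{-t}\delta_tdt$. This is positive unless $\xi$ and $\xi'$ are indistinguishable. ∎

### 3.2. Laws of the switching times

Write $T_n=\tau_{n+1}-\tau_n$, with $T_n=\infty$ if $\tau_n=\infty$.

**Definition 3.3.** Let $\mathcal M_\theta$ be the set of laws of variables $T\in(0,\infty]$ such that
$$\mathbb E[e^{-T}\mathbf 1_{\{T\le t\}}]\le\theta\,\mathbb E[1-e^{-T\wedge t}]\qquad\text{for all }t\in[0,\infty].\tag{3}$$
A random sequence $0\le\tau_0\le\tau_1\le\cdots\le\infty$ has *property $(\mathcal M_\theta)$* if, for every $n\ge0$, the conditional law of $T_n$ given $\tau_0,\dots,\tau_n$ belongs to $\mathcal M_\theta$ a.s. on $\{\tau_n<\infty\}$.

There is no condition on $\tau_0$. A constant $T$ satisfies (3) exactly when $T\ge\log q$. An exponential variable satisfies it exactly when its rate is at most $\theta$. The undiscounted analogue of (3) is a comparison with an exponential law in the total time on test order [12].

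**Theorem 3.4.**

*i/ Every $\theta$-rational strategy has property $(\mathcal M_\theta)$.*

*ii/ Every sequence with property $(\mathcal M_\theta)$ is a $\theta$-rational strategy in the usual augmentation of the filtration of its counting process.*

*iii/ Given such a sequence and $h>0$, there are variables $\tau_n^h\in[\tau_n,\tau_n+2(n+1)h]$ such that every Brownian basis carries a strictly $\theta$-rational strategy with the law of $(\tau^h_n)_{n\ge0}$.*

**Proof.** *i/* Apply Theorem 3.1 to $\sigma=\tau_n+t\mathbf 1_C$, where $C$ is an event determined by $\tau_0,\dots,\tau_n$. Then
$$G_n(\sigma)=\mathbf 1_Ce^{-\tau_n}\big[\theta(1-e^{-T_n\wedge t})-e^{-T_n}\mathbf 1_{\{T_n\le t\}}\big].$$
So the conditional law satisfies (3) a.s. for all rational $t$. Right continuity and monotone convergence give all $t\in[0,\infty]$.

*ii/* Inequality (3) at $t=\infty$ gives $\mathbb Ee^{-\tau_n}\le q^{-n}$, so $\tau_n\to\infty$. Let $\sigma\ge\tau_n$ be a stopping time. On $\{\tau_n\le t<\tau_{n+1}\}$, the event $\{\sigma<t\}$ coincides a.s. with an event $C_t$ determined by $\tau_0,\dots,\tau_n$. Let $R$ be the infimum of the rationals $t\ge\tau_n$ for which $C_t$ occurs. Then $R$ is a function of $\tau_0,\dots,\tau_n$, and $R\wedge\tau_{n+1}=\sigma\wedge\tau_{n+1}$ a.s. Thus $G_n(\sigma)=G_n(R)$. Its conditional mean is nonnegative by (3) with $t=R-\tau_n$, and Theorem 3.1 applies.

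*iii/* Put $T_{-1}=\tau_0$ and $\tau^h_{-1}=0$. For $n\ge-1$, define
$$Z_n=\max(1,\lceil T_n/h\rceil),\qquad\tau^h_{n+1}=\tau^h_n+h(Z_n+1).$$
The bounds on $\tau_n^h$ follow. Let $\nu$ be the conditional law of $Z_n$ given $Z_{-1},\dots,Z_{n-1}$. Put $\bar\nu(k)=\nu([k,\infty])$ and $w_k=e^{-(k-1)h}-e^{-kh}$. For $n\ge0$, on $\{\tau_n<\infty\}$, inequality (3) at $t=kh$, the bound $T_n\le hZ_n$ and the tower property give
$$\sum_{j=1}^ke^{-jh}\nu(j)\le\theta\sum_{j=1}^k\bar\nu(j)w_j,\qquad k\ge1.\tag{4}$$

We now build a copy of $(Z_n)$ on the Brownian basis, keeping the same notation. Suppose that $\tau=\tau^h_n$ has been built and is finite. For each $k\ge1$, toss a coin with success probability $\nu(k)/\bar\nu(k)$ by comparing $W_{\tau+(k+1)h}-W_{\tau+kh}$ with a Gaussian quantile (here $0/0=0$). Let $Z_n$ be the index of the first success, or $\infty$ if there is none. It has conditional law $\nu$, and $\tau'=\tau^h_{n+1}$ is a stopping time.

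Let $n\ge0$ and let $\sigma\ge\tau$ be a stopping time. We work conditionally on $\mathcal F_\tau$. The event $E_k=\{Z_n\ge k,\ \sigma\ge\tau+kh\}$ belongs to $\mathcal F_{\tau+kh}$, so it is independent of coin $k$. Moreover, $E_{k+1}$ requires both $E_k$ and the failure of coin $k$. Hence $r_k=\mathbb P(E_k)/\bar\nu(k)$ is nonincreasing. Summation by parts in (4) gives the middle inequality in
$$\mathbb E[e^{-(\tau'-\tau)}\mathbf 1_{\{\tau'\le\sigma\}}]\le\sum_{k\ge1}e^{-(k+1)h}r_k\nu(k)\le\theta e^{-h}\sum_{k\ge1}\mathbb P(E_k)w_k\le\theta e^{-h}\,\mathbb E[1-e^{-(\sigma\wedge\tau'-\tau)}].$$
This is condition ii/ of Theorem 3.1 with $\theta'=\theta e^{-h}<\theta$. ∎

## 4. The discounted number of switches

In this section $S=S(\alpha)$ and $S_n=\sum_{k\le n}e^{-\tau_k}$. Martingales refer to the discrete filtration generated by $\tau_0,\dots,\tau_n$.

### 4.1. Convex criteria

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate $\theta$. The variable $D=\sum_{k\ge1}e^{-\Gamma_k}$ has the generalized Dickman law with parameter $\theta$ [15]. The next theorem parallels the classical comparison between the Poisson process and renewal processes whose lifetimes are new better than used in expectation [3, Chapter 6]. Here the durations may depend on the past, and need not belong to that class.

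**Theorem 4.1.** *Let $\varphi:[0,\infty)\to\mathbb R$ be nondecreasing and convex. Every $\theta$-rational strategy satisfies*
$$\mathbb E\varphi(S)\le\mathbb E\varphi(1+D).$$
*Equality is attained on a suitable basis. On every Brownian basis, the right side is the supremum over strictly $\theta$-rational strategies.*

We begin with a weighted form of (3).

**Lemma 4.2.** *Let the law of $T$ belong to $\mathcal M_\theta$, and let $H:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing. Then*
$$\mathbb E\Big[e^{-T}H(T)-\theta\int_0^Te^{-t}H(t)\,dt\Big]\le0.$$
*Equality holds if, for some $t_0\ge0$, $H$ is constant on $[0,t_0]$ and (3) is an equality for all $t\ge t_0$.*

**Proof.** Write $H(t)=m([t,\infty])$ for a finite positive measure $m$ on $[0,\infty]$, and integrate (3) against $m$. In the second case $m$ is carried by $[t_0,\infty]$. ∎

**Proof of Theorem 4.1.** By monotone approximation, we may take $\varphi$ Lipschitz when proving the inequality. Put $u(s,t)=\mathbb E\varphi(s+e^{-t}D)$ for $t\in[0,\infty]$, and
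$$H_s(t)=e^t\,\mathbb E\big[\varphi(s+e^{-t}(D+1))-\varphi(s+e^{-t}D)\big].$$
This is the mean slope of a chord of $\varphi$ whose two endpoints decrease with $t$. So $H_s$ is continuous, nonnegative and nonincreasing.

The variable $e^{-t}D$ has the law of $\sum_{\Gamma_k>t}e^{-\Gamma_k}$. Conditioning on the first point after $t$ gives
$$u(s,t)=\int_t^\infty\theta e^{-\theta(v-t)}u(s+e^{-v},v)\,dv.$$
Hence $\partial_tu(s,t)=-\theta e^{-t}H_s(t)$ and, for $t\le v\le\infty$,
$$u(s+e^{-v},v)-u(s,t)=e^{-v}H_s(v)-\theta\int_t^ve^{-w}H_s(w)\,dw.$$
Take $(s,t,v)=(S_n,\tau_n,\tau_{n+1})$. Theorem 3.4 and Lemma 4.2, applied to $H_s(t+\cdot)$, show that $u(S_n,\tau_n)$ is a supermartingale. Therefore
$$\mathbb E\varphi(S_n)\le\mathbb Eu(S_n,\tau_n)\le\mathbb Eu(e^{-\tau_0},\tau_0)\le\mathbb E\varphi(1+D),$$
and we let $n\to\infty$.

The sequence $\tau_0=0$, $\tau_n=\Gamma_n$ has property $(\mathcal M_\theta)$ and gives $S=1+D$. It is $\theta$-rational by Theorem 3.4 ii/. For the approximations of Theorem 3.4 iii/, dominated convergence of the series gives
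$$S^h:=\sum_ne^{-\tau_n^h}\longrightarrow S\quad\text{a.s. as }h\to0.\tag{5}$$
Fatou's lemma proves the last assertion. ∎

**Corollary 4.3.** *Under $(\mathcal H_\theta)$, every optimal strategy satisfies the sharp bounds*
$$\mathbb ES\le1+\theta,\qquad\mathbb Ee^{zS}\le\exp\Big(z+\theta\int_0^z\frac{e^v-1}{v}\,dv\Big)\quad(z\ge0).$$

**Proof.** Apply Theorem 4.1 and Campbell's formula for $D$. ∎

### 4.2. Tail probabilities

For a tail probability the Poisson process is no longer extremal. Define a probability density $p$ on $[\theta,\infty)$ by
$$p(x)=\frac{\kappa}{x^2}\quad(\theta\le x\le\theta+1),\qquad xp(x)=\theta\int_{x-1}^xp(y)\,dy\quad(x\ge\theta+1),\tag{6}$$
where $\kappa$ is the normalizing constant. The second relation is the equation of the Dickman density, but the initial data differ. The appendix shows that $p$ is well defined and that $x^2p(x)$ is nonincreasing. Put
$$b(x)=\int_{x\vee\theta}^\infty p(y)\,dy,\qquad b(\infty)=0.$$

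**Theorem 4.4.** *For every real $x$, every $\theta$-rational strategy satisfies*
$$\mathbb P(S\ge1+x)\le b(x).$$
*For each $x$, equality is attained on a suitable basis. On every Brownian basis, $b(x)$ is the supremum over strictly $\theta$-rational strategies.*

The extremal strategy is a form of bold play in the sense of Dubins and Savage [8]. Related extremal problems for martingale tails are treated by Bentkus [4]. We first solve the problem over one duration.

**Lemma 4.5.** *Let $y\ge\theta$. If the law of $T$ belongs to $\mathcal M_\theta$, then $\mathbb E\,b(ye^T-1)\le b(y)$. Equality holds for a law $\mu_y\in\mathcal M_\theta$ under which $\theta\le ye^T-1<\infty$ a.s.*

**Proof.** For $z\ge\theta$ we have
$$b(z-1)-b(z)=\min(1,z-\theta)\,\frac{zp(z)}\theta.\tag{7}$$
For $z\ge\theta+1$ this is (6). For $z\le\theta+1$ both sides equal $\kappa(1/\theta-1/z)$.

Put $y_t=ye^t$ and $H(t)=y_t^2p(y_t)/(\theta y)$. The function $H$ is continuous and nonincreasing, and $e^{-t}H(t)=y_tp(y_t)/\theta$. Since $\frac d{dt}b(y_t)=-y_tp(y_t)$, identity (7) gives
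$$b(y_T-1)-b(y)\le e^{-T}H(T)-\theta\int_0^Te^{-t}H(t)\,dt,\tag{8}$$
with equality if $y_T\ge\theta+1$. Lemma 4.2 proves the first assertion.

Let $t_0=\max\big(0,\log\frac{\theta+1}y\big)$ and $a=\theta(e^{t_0}-1)$. Then $a\in[0,1]$, because $y\ge\theta$. Under $\mu_y$, let $T=t_0$ with probability $a$, and otherwise let $T-t_0$ be exponential with rate $\theta$.

The left side of (3) vanishes for $t<t_0$. The two sides are equal at $t_0$, and afterwards both have derivative $\theta e^{-t}\mathbb P(T>t)$. So $\mu_y\in\mathcal M_\theta$. Moreover $y_T\ge\theta+1$, and $H$ is constant on $[0,t_0]$. Thus both (8) and Lemma 4.2 are equalities. ∎

**Proof of Theorem 4.4.** Let $x\ge\theta$. Put $X_n=e^{\tau_n}(1+x-S_n)$ if $\tau_n<\infty$, and $X_n=\infty$ otherwise. Then $X_0\ge x$, and
$$X_{n+1}=X_ne^{T_n}-1\qquad\text{when }\theta\le X_n<\infty.$$
Since $b=1$ on $(-\infty,\theta]$, Theorem 3.4 and Lemma 4.5 show that $b(X_n)$ is a supermartingale with values in $[0,1]$.

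On $\{S>1+x\}$ some $X_n$ is negative, so this supermartingale reaches $1$. The maximal inequality gives $\mathbb P(S>1+x)\le b(x)$. This bound is trivial for $x<\theta$. As $b$ is continuous, it also holds for $\mathbb P(S\ge1+x)$.

For equality when $x\ge\theta$, take $\tau_0=0$ and give $T_n$ the conditional law $\mu_{X_n}$. The sequence is $\theta$-rational by Theorem 3.4 ii/, and $b(X_n)$ is a bounded martingale. On $\{S<1+x\}$ we have $X_n\to\infty$. Hence
$$b(x)=\mathbb E\lim_n b(X_n)\le\mathbb P(S\ge1+x).$$
For $x<\theta$, use the strategy built for $x=\theta$.

Finally, apply Theorem 3.4 iii/ to the extremal sequence for some $x'>x$. As in (5), $S^h\to S$ a.s., so $\liminf_{h\to0}\mathbb P(S^h\ge1+x)\ge b(x')$. Let $x'$ decrease to $x$. ∎

**Corollary 4.6.** *Under $(\mathcal H_\theta)$, every optimal strategy satisfies, for every integer $k\ge1$,*
$$\mathbb P(S\ge1+\theta+k)\le\frac{\theta^k}{(\theta+1)(\theta+2)\cdots(\theta+k)}.$$

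**Proof.** Integrating inequality (11) of the appendix gives $b(x+1)\le\theta b(x)/(x+1)$ for $x\ge\theta$. Iterate from $b(\theta)=1$. ∎

**Remark 4.7.** The upper bounds of this section extend to finitely many technologies with exogenous profits. Suppose that $f_j-f_i\le M$, $c_{i,i}=0$, and $c_{i,j}+c_{j,l}-c_{i,l}\ge\eta>0$ whenever $i\ne j$ and $j\ne l$. Suppose the optimal strategy goes from $i$ to $j$ at $\tau_n$, and then to $l$. Stay in $i$ until $\zeta=\sigma\wedge\tau_{n+1}$ and then rejoin it. This loses at most $M(e^{-\tau_n}-e^{-\zeta})$ in profit, and saves at least
$$c_{i,j}(e^{-\tau_n}-e^{-\zeta})+\eta e^{-\tau_{n+1}}\mathbf 1_{\{\tau_{n+1}\le\sigma\}}$$
in costs. So $(\mathcal M_\theta)$ holds for every positive $\theta\ge\max_{i\ne j}(M-c_{i,j})/\eta$. We do not claim sharpness in this case.

## 5. The price of a limited number of switches

Let $V$ be the supremum of $K$ over admissible strategies. Let $V_n$ be its supremum over strategies with at most $n$ switches on every path. This is the value produced by $n$ steps of iterated optimal stopping [7].

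**Theorem 5.1.** *On any basis and for every $n\ge1$, the maximum of $V-V_n$ over profits satisfying $(\mathcal H_\theta)$ is $cL_n$, where*
$$L_n=\max_{m=1,2,\dots}\frac m{q^{\,n+2m-1}-1}.$$
*It is attained by deterministic, piecewise constant profits.*

To save switches, we shall reverse the technology on a random set of the intervals $[\tau_s,\tau_{s+1})$. This set is chosen by Madow's systematic sampling [14].

**Lemma 5.2.** *There is a random set $I\subset\{0,1,2,\dots\}$ with the following properties.*

*i/ $I$ never contains two consecutive integers.*

*ii/ At most $n$ integers $s\ge0$ satisfy both $s-1\notin I$ and $s\notin I$.*

*iii/ The probabilities $\pi_s$ that $s\in I$ satisfy $\pi_0=L_n/\theta$ and $\pi_s\le q\pi_{s-1}$ for $s\ge1$.*

**Proof.** Put $N_m=n+2m-2$. Since $q-1=1/\theta$,
$$\ell:=\frac{L_n}\theta=\max_{m\ge1}\frac m{1+q+\dots+q^{N_m}}\le\frac12.$$
Define $\pi_0=\ell$ and $\pi_s=\min(q\pi_{s-1},1-\pi_{s-1})$. All these numbers lie in $(0,q/(1+q)]$.

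Let $r\ge1$ be the first index with $\pi_{r-1}+\pi_r=1$. It is finite, because $\pi_s=\ell q^s$ for $s<r$. If $\pi_{s-1}+\pi_s=1$, then $q\pi_s=q(1-\pi_{s-1})\ge\pi_{s-1}=1-\pi_s$, so $\pi_s+\pi_{s+1}=1$. Thus
$$\pi_{s-1}+\pi_s\le1\quad(s\ge1),\qquad\pi_{s-1}+\pi_s=1\quad(s\ge r).\tag{9}$$

Put $P_{-1}=0$ and $P_s=\pi_0+\dots+\pi_s$. Let $m_0$ be the least $m\ge0$ with $N_m\ge r-2$. We claim that
$$P_{N_m}\ge m\qquad(m\ge m_0).\tag{10}$$
By (9), it suffices to check $m=m_0$. This is trivial if $m_0=0$. Otherwise $N_{m_0}<r$, and $P_{N_{m_0}}=\ell(1+q+\dots+q^{N_{m_0}})\ge m_0$ by the definition of $\ell$.

Let $U$ be uniform on $[0,1)$. Put $s$ in $I$ when $[P_{s-1},P_s)$ meets $U+\mathbb Z$. This has probability $\pi_s$, which proves iii/. Relation (9) gives i/, and shows that no $s\ge r$ is counted in ii/.

Choose $m\ge m_0$ with $N_m\ge r$. By (10), $I$ has at least $m$ elements in $[0,N_m]$. Each such element $j$ removes $j$ and $j+1$ from the count in ii/. These pairs are disjoint, and at most one of their members exceeds $N_m$. So the count is at most $N_m+1-(2m-1)=n$. ∎

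**Proof of Theorem 5.1.** *Upper bound.* Let $\alpha$ be any admissible strategy, and put $u_s=\mathbb Ee^{-\tau_s}$. For a fixed value of $I$, let $\alpha^I$ use $1-\xi$ on $[\tau_s,\tau_{s+1})$ for $s\in I$, and $\xi$ elsewhere. By Lemma 5.2 i/, it switches only at those $\tau_s$ with $s-1\notin I$ and $s\notin I$. So it has at most $n$ switches.

In Lemma 3.2, $B$ is empty and $A$ consists of the finite times $\tau_{s+1}$ with $s\in I$. Hence
$$J_\gamma(\alpha)-J_\gamma(\alpha^I)\le\sum_{s\in I}\big(\theta(u_s-u_{s+1})-u_{s+1}\big)=\theta\sum_{s\in I}(u_s-qu_{s+1}).$$
We average this inequality over $I$. Since $\sum_su_s<\infty$, the terms may be rearranged:
$$\frac{K(\alpha)-V_n}c\le\theta\pi_0u_0+\theta\sum_{s\ge1}(\pi_s-q\pi_{s-1})u_s\le L_n.$$
Taking the supremum over $\alpha$ gives $V-V_n\le cL_n$.

*Lower bound.* Let $m$ attain the maximum defining $L_n$. Put $N=n+2m-2$ and $a=1/(q^{N+1}-1)$. Define a deterministic strategy $\alpha$ by
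$$e^{-\tau_s}=a(q^{N+1-s}-1)\quad(0\le s\le N),\qquad\tau_s=\infty\quad(s>N),$$
and take $\gamma=\gamma^\alpha$. For $s\le N$ we have $\theta(e^{-\tau_s}-qe^{-\tau_{s+1}})=a$, so
$$G_s(\sigma)\ge a\mathbf 1_{\{\sigma\ge\tau_{s+1}\}}.$$
For $s>N$ we have $G_s=0$. Thus $\alpha$ satisfies condition ii/ of Theorem 3.1, and (2) is available.

Let $\alpha'$ have at most $n$ switches, and define $\sigma_s$ as in the proof of Theorem 3.1. On a given path, let $j$ be the number of $s\le N$ with $\sigma_s\ge\tau_{s+1}$. The word $0,\xi_{\tau_0},\dots,\xi_{\tau_N}$ has $N+1$ alternations. Deleting the $j$ corresponding letters removes at most $2j$ of them. The remaining letters are values taken successively by $\xi'$, at $0-$ and at the other times $\sigma_s$.

Therefore $n\ge N+1-2j$, which forces $j\ge m$. By (2), $J_\gamma(\alpha)-J_\gamma(\alpha')\ge ma=L_n$. ∎

**Corollary 5.3.** *Return to an arbitrary discount rate $\beta$. Suppose that $c_{0,1}=c_{1,0}=k$, $|f_i|\le M/2$, and $\mu=\beta k/M<1$. As $n\to\infty$, the worst value of $V-V_n$ is asymptotic to a positive constant times*
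$$\Big(\frac{1-\mu}{1+\mu}\Big)^n.$$

**Proof.** The possible differences $f_1-f_0$ are exactly those satisfying $(\mathcal H_\theta)$ with $\theta=(1-\mu)/(2\mu)$. So $q=(1+\mu)/(1-\mu)$. Moreover $q^nL_n\to\max_{m\ge1}mq^{1-2m}$. ∎

With the same constants, the geometric ratio in [16, Theorem 3.4] exceeds $1-\mu$. That estimate also covers more modes and dynamics that depend on the mode. For two technologies with exogenous profits, Theorem 5.1 gives the exact worst case at every step.

## 6. Appendix

**Lemma 6.1.** *For each $\kappa>0$, the relations (6) have a unique continuous solution. It is positive and integrable, $x^2p(x)$ is nonincreasing, and*
$$p(x)\le\frac\theta x\,p(x-1)\qquad(x\ge\theta+1).\tag{11}$$

**Proof.** The function $\kappa/x^2$ satisfies the integral relation at $x=\theta+1$, where both sides equal $\kappa/(\theta+1)$. Beyond this point the relation is therefore equivalent to
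$$xp'(x)=(\theta-1)p(x)-\theta p(x-1).$$
This equation is solved uniquely on successive unit intervals. The integral relation excludes a first zero, so $p>0$.

Suppose that $p$ is nonincreasing on $[\theta,x]$ for some $x\ge\theta+1$. Then (6) gives (11) at $x$. Hence $(\theta+1)p(x)\le\theta p(x-1)$, and
$$xp'(x)\le-2p(x)<0,\tag{12}$$
with a right derivative at $\theta+1$. By continuity of $p'$, the function $p$ remains nonincreasing slightly beyond $x$.

The maximal interval on which $p$ is nonincreasing is thus $[\theta,\infty)$, and (11) and (12) hold for all $x\ge\theta+1$. Inequality (11) implies integrability. Inequality (12) says that $x^2p(x)$, which is constant on $[\theta,\theta+1]$, is nonincreasing afterwards. ∎
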